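\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\title{Minimax Learning from Noise-Injected Data in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data can be corrupted by noise whose distribution is chosen by an adversary. Xu, Bello and Honorio charged such an adversary the total variation distance $\beta$ between the clean law $P$ and the noisy law $Q$, and gave Le Cam type lower bounds. If $Q$ is otherwise unrestricted, statistical query lower bounds indicate that efficient algorithms cannot reach the minimax error, even for a Gaussian mean. We show that this obstacle disappears when the corruption is independent additive noise, whatever its distribution. The reason is the inequality
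\[
(P*P)(A)-(Q*Q)(A)\le 4\beta\sqrt{(P*P)(A)},
\]
which we prove for every data distribution, every noise distribution and every event $A$. From it we obtain a polynomial-time estimator with error $O(\beta+\sqrt{D/n})$, with no logarithmic factor, for a general class of $D$-parameter models that need not be Gaussian. As applications, we attain the minimax rates of mean estimation, binary classification and Procrustes analysis under noise injection.
\end{abstract}

\section{Introduction}

Learning methods are often trained on data that an attacker has had a chance to alter. One of the simplest attacks adds random noise to every record. It requires no access to the values being altered, and in high dimension the noise can be large while the distribution of the data hardly moves. Xu, Bello and Honorio \cite{XBH} studied this attack by giving the adversary a budget $\beta$ in total variation (TV) distance. They extended Le Cam's bound to this setting, applied it to three learning problems, and evaluated the budget for Gaussian and uniform noise on Gaussian data. Their adversarial term is only confined to an interval containing zero, no estimator is given, and non-Gaussian data are left open.

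Two other kinds of adversary are well understood for Gaussian data. The first may replace the clean law by any law within TV distance $\beta$. The minimax error for the mean of $\cN(\mu,I_k)$ is then of order $\beta+\sqrt{k/n}$ \cite{DL,CGR}. Efficient algorithms \cite{DKK16,LRV} achieve at best $\beta\sqrt{\log(1/\beta)}$ in place of $\beta$, and statistical query algorithms need superpolynomial resources to do asymptotically better \cite{DKS}. The difficulty comes from the power to delete the tails of the data; the cost of deletion is studied further in \cite{DKP26,VPHK}. The second adversary, Huber's \cite{Huber}, may only add outliers. Against it, error $O(\beta)$ is achievable in polynomial time for Gaussian means \cite{DKK18}, and with $\widetilde O(k/\beta^2)$ samples for Gaussian means and regression \cite{DKPP}. For covariances, the algorithm of \cite{DKK18} takes time quasi-polynomial in $1/\beta$.

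Noise injection is not a case of Huber's model. Adding $\cN(0,sI_k)$ noise with $s=\beta/\sqrt k$ to standard Gaussian data costs $O(\beta)$, yet the result contains no component $\cN(\mu,I_k)$ of weight above $(1+s)^{-k/2}$, which tends to zero as $k$ grows. The mean-shift model of \cite{DIKP} covers only noise that vanishes on most samples. This leaves a basic question: what does noise injection cost a learner, and can an efficient learner pay no more than that?

We answer it in three steps.

1. We prove that noise injection cannot remove much probability from rare events, once observations are added in pairs (Theorem~\ref{thm:pair}). The inequality is dimension-free and assumes nothing about the data or the noise.

2. We give a polynomial-time estimator with error $O(\beta+\sqrt{D/n})$ for every model that can be simulated and has a regular unbiased statistic (Theorem~\ref{thm:main}). It knows neither $\beta$ nor the noise law. The adversary enters its analysis only through Theorem~\ref{thm:pair}, so the noise and the learning problem are treated separately, as \cite{XBH} aimed to do.

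3. We apply the estimator to the three problems of \cite{XBH} and to non-Gaussian versions of them. Matching lower bounds show that it attains the minimax rate in each of the three original models.

To our knowledge, no polynomial-time estimator with dimension-free error $O(\beta)$ under noise injection was known even for a Gaussian mean. The two theorems are the main contribution; the lower bounds use standard methods.

\section{A Brief Review of the Minimax Framework and the Noise Model}

Let $\{P_\theta:\theta\in\Theta\}$ be a family of distributions on a Euclidean space, with $\Theta\subseteq\R^D$. The learner receives $n$ independent copies of $X+Z$, where $X\sim P_\theta$ and the noise $Z$ is independent of $X$. The adversary chooses the law $N$ of $Z$ knowing $\theta$ and the estimator. Writing $*$ for convolution, the observed law belongs to
\[
\cQ(P_\theta,\beta)=\{P_\theta*N:\ \TV(P_\theta*N,P_\theta)\le\beta\}.
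\]
The noise may have dependent coordinates and need not have any moments.

With probability $\beta^n$ every sample can be moved arbitrarily far, so the worst-case expected loss may be infinite. We therefore use the minimax quantile \cite{MVS}. For $3\le\ell\le n$, let
\[
\Risk=\inf\Big\{r:\ \text{some }\hat\theta\text{ has }
Q^n(|\hat\theta-\theta|>r)\le e^{-\ell}\text{ for all }\theta\in\Theta,\ Q\in\cQ(P_\theta,\beta)\Big\}.
\]
Here $|\cdot|$ is the Euclidean norm, which for matrices is the Frobenius norm. We write $\|\cdot\|_{\op}$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Each result involves a parameter $\kappa\ge1$. The positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. Running time counts arithmetic operations and eigenvector computations.

Let $\Hel^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, so that $\TV(P^n,Q^n)\le\sqrt n\,\Hel(P,Q)$ and $\Hel^2\le\KL$. We use Le Cam's bound in the following form.

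\begin{lemma}[Le Cam's bound]\label{lem:lecam}
If $Q_i\in\cQ(P_{\theta_i},\beta)$ for $i=1,2$ and $\Hel^2(Q_1,Q_2)\le\ell/(4n)$, then $\Risk\ge|\theta_1-\theta_2|/2$.
\end{lemma}

\begin{proof}
By \cite[Chapter 2]{Tsy}, under one of the two laws any estimator errs by at least $|\theta_1-\theta_2|/2$ with probability at least $\frac14(1-\Hel^2/2)^{2n}\ge\frac14e^{-\ell/2}>e^{-\ell}$.
\end{proof}

\section{On Efficient Learning from Noise-Injected Data}

In this section we first isolate what noise injection cannot do, and then build an estimator on that restriction. The restriction is not visible in a single observation. If $P$ is uniform on $[0,1]$, a shift by $\beta$ erases the interval $[0,\beta)$, just as a general TV adversary could. It appears in the sum of two observations.

\begin{theorem}\label{thm:pair}
Let $P$ and $N$ be any probability measures on $\R^k$, and suppose that $Q=P*N$ satisfies $\TV(Q,P)\le\beta$. Then for every Borel set $A$,
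\begin{align}
(P*P)(A)-(P*Q)(A)&\le2\beta\sqrt{(P*P)(A)},\label{eq:pair1}\\
(P*P)(A)-(Q*Q)(A)&\le4\beta\sqrt{(P*P)(A)}.\label{eq:pair2}
\end{align}
\end{theorem}

\begin{proof}
Apply the noise a Poisson number of times: for $t\ge0$ let $N_t=e^{-t}\sum_{j\ge0}t^jN^{*j}/j!$. This is a probability measure, and $\frac{d}{dt}N_t=(N-\delta_0)*N_t$ in total variation norm. Define
\[
f(t)=(P*P*N_t)(A)\ge0 .
\]
Then $f(0)=(P*P)(A)$, and $-f'(0)$ is the left side of \eqref{eq:pair1}.

Let $\nu=P*(N-\delta_0)=Q-P$, a signed measure of total mass zero and norm at most $2\beta$. In the second derivative, each copy of $P$ absorbs one factor $N-\delta_0$:
\[
f''(t)=(\nu*\nu*N_t)(A).
\]
The measure on the right has total mass zero and norm at most $4\beta^2$, so $f''(t)\le2\beta^2$. By Taylor's theorem,
\[
0\le f(t)\le f(0)+tf'(0)+\beta^2t^2\qquad\text{for all }t>0 .
\]
Hence $-f'(0)\le\inf_{t>0}\{f(0)/t+\beta^2t\}=2\beta\sqrt{f(0)}$, which is \eqref{eq:pair1}.

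Finally, $\TV(P*N*N,P)\le\TV(Q*N,P*N)+\TV(Q,P)\le2\beta$. Applying \eqref{eq:pair1} to the noise $N*N$ gives \eqref{eq:pair2}.
\end{proof}

The calculus step is a one-sided form of Glaeser's inequality \cite{Gla}. Sharing differences among convolution factors is a familiar smoothing device \cite{RR}. The closest statement we know is that of Bobkov, Chistyakov and G\"otze \cite{BCG}, who bound the Fisher information of a sum of three real variables by the variations of their densities. That result corresponds to an infinitesimal deterministic shift.

\begin{remark}
The square root cannot be improved. For the shifted uniform law above and $A=[0,s]$ with $2\beta\le s\le1$, the left side of \eqref{eq:pair2} is $2\beta s-2\beta^2\ge\sqrt2\,\beta\sqrt{(P*P)(A)}$. The convolution structure is also needed. Let $P=\cN(0,1)$, let $P(t,\infty)=\beta$, and let $Q$ be $P$ conditioned on $(-\infty,t]$. For $A=(t,\infty)$ and $\beta\to0$, the left side is at least $\beta/2-o(\beta)$, while $(P*P)(A)\to0$.
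\end{remark}

We now describe the learning problems. Let $\Theta\subseteq\R^D$ be closed and convex, let $F$ be a statistic with values in $\R^D$, and put $V_\theta=F(X_1+X_2)$ for independent $X_1,X_2\sim P_\theta$. Call the problem \emph{$\kappa$-regular} if the following hold for all $\theta,\theta'\in\Theta$.
\begin{itemize}
\item[(R1)] $\E V_\theta=\theta$, and $\|\ip v{V_\theta-\theta}\|_8\le\kappa$ for all unit vectors $v$.
\item[(R2)] There is a coupling with $\|\ip v{V_\theta-V_{\theta'}}\|_4\le\kappa|\theta-\theta'|$ for all unit vectors $v$.
\end{itemize}
The learner may evaluate $F$, sample from any $P_\theta$, and project onto $\Theta$.

\paragraph{The estimator.}
Split the observations into $m=\lfloor n/2\rfloor$ pairs, and let $V_i$ be the value of $F$ at the sum of the $i$-th pair. Set
\[
\eta=\sqrt{\frac{D+\ell}{m}},\qquad a=\frac1{288\kappa^4},\qquad
\cM=\Big\{M\succeq\frac aDI:\ \Tr M=2a\Big\},\qquad w_M(z)=\frac1{1+z^\top Mz}.
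\]
Run the robust mean estimator of Proposition~\ref{prop:start} on the $V_i$, with a small constant $\alpha=\alpha(\kappa)$, and let $\theta$ be the projection of its output onto $\Theta$. If $\eta$ exceeds a small constant $c_*=c_*(\kappa)$, return $\theta$. Otherwise return $\theta$ after $J=\lceil\log_2(1/\eta)\rceil$ rounds of the following steps.
\begin{enumerate}
\item Simulate $m'=\lceil(D+\ell+J)(D/a\eta)^2\rceil$ independent copies $V_i'$ of $V_\theta$. For a function $f(z)$ write
\[
\Lambda[f]=\frac1m\sum_{i=1}^mf(V_i-\theta)-\frac1{m'}\sum_{i=1}^{m'}f(V_i'-\theta),
\qquad G(M)=\Lambda[w_M(z)zz^\top].
\]
\item Find $M\in\cM$ such that
\begin{equation}\label{eq:stat}
\ip{G(M)}{M'-M}\le\eta\qquad\text{for all }M'\in\cM .
\end{equation}
\item Replace $\theta$ by the projection of $\theta+\Lambda[w_M(z)z]$ onto $\Theta$.
\end{enumerate}

The usual filters may discard only an $O(\beta)$ fraction of the clean data, so their thresholds grow as $\beta\to0$. The weight $w_M$ may discard a constant fraction. The resulting bias cancels because the same weight is applied to the simulated sample.

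Correcting bias by simulation is an old idea \cite{GR}, and comparing data with a generator appears in \cite{GLYZ}. Scores $z^\top Mz$ are used in \cite{DHL}, and stationary points of nonconvex objectives in \cite{CDGS}. From \cite{DKK18} we take the observation that a second-moment bound yields error $O(\beta)$ when the clean points lose only $O(\beta)$ of their variance.

The analysis rests on three lemmas. The first shows that Step 2 is efficient on every input, by the Frank--Wolfe argument for nonconvex functions \cite{LJ}.

\begin{lemma}\label{lem:fw}
A matrix satisfying \eqref{eq:stat} can be found with at most $1+16D^2\log(2D)/\eta^2$ evaluations of $G$ and of its top eigenvector.
\end{lemma}

\begin{proof}
The matrix $G(M)$ is the gradient of $\Psi(M)=\Lambda[\log(1+z^\top Mz)]$. For $M\in\cM$ we have $a|z|^2/D\le z^\top Mz\le2a|z|^2$. Thus any two values of $\Psi$ on $\cM$ differ by at most $2\log(2D)$. Also $|z^\top(M'-M)z|\,w_{M''}(z)\le2D$ for $M,M',M''\in\cM$. So the second derivative of $h\mapsto\Psi(M+h(M'-M))$ is at least $-4D^2$ on $[0,1]$.

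The left side of \eqref{eq:stat} is maximized by $M'=\frac aDI+avv^\top$, with $v$ a top unit eigenvector of $G(M)$. Start at $M=\frac{2a}DI$. While \eqref{eq:stat} fails, replace $M$ by $M+h(M'-M)$ with $h=\eta/(4D^2)$. Each step increases $\Psi$ by at least $h\eta-2D^2h^2=\eta^2/(8D^2)$, which bounds the number of steps.
\end{proof}

The second lemma controls the clean points that survive, uniformly over all weights. In it, $d=1$ marks a point that the adversary has replaced.

\begin{lemma}\label{lem:uniform}
Let $(U,d)\in\R^D\times\{0,1\}$ be random and $\theta^*\in\R^D$. Suppose that $\|\ip v{U-\theta^*}\|_8\le\kappa$ for all unit $v$, and that
\begin{equation}\label{eq:mild}
\Pr(d=1,\ U\in A)\le b\sqrt{\Pr(U\in A)}\qquad\text{for all Borel }A .
\end{equation}
Let $\widehat\E$ and $\widehat\Pr$ denote averages over $m$ independent copies, where $\eta=\sqrt{(D+\ell)/m}\le c$. Put $T=\eta^{-1/6}$, and let $[s]$ be $s$ clipped to $[-T,T]$. With probability at least $1-e^{-\ell}$, the following hold for all $|\theta-\theta^*|\le1$, $|v|=1$, $M\in\cM$ and $j\in\{0,1,2\}$, where $z=U-\theta$ and $s=\ip vz$:
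\begin{gather}
\big|\widehat\E\big[(1-d)w_M(z)[s]^j\big]-\E\big[w_M(z)s^j\big]\big|\le C(b+\eta),\label{eq:u1}\\
\widehat\E\,d\le C(b+\eta),\qquad\widehat\Pr(|s|>T)\le C\eta^{4/3}.\label{eq:u2}
\end{gather}
\end{lemma}

\begin{proof}
Consider the events $\{U\in H_1\cap H_2\}$ and $\{U\in H_1\cap H_2,\ d=1\}$, where each $H_i$ is an open half-space or $\R^D$. They form a class of VC dimension $O(D)$. For each $i\ge1$ with $p_i=2^{-i}\ge\eta^{4/3}/2$, apply Proposition~\ref{prop:vc} with $p=p_i$, accuracy $\varepsilon_i=C\eta p_i^{-3/5}$ and failure probability $2^{-i}e^{-\ell}$. This is allowed because $\varepsilon_i\le2C\eta^{1/5}<1$ and $m\varepsilon_i^2p_i=C^2(D+\ell)2^{i/5}$. A union bound shows that, with probability at least $1-e^{-\ell}$, every event $B$ in the class satisfies
\begin{equation}\label{eq:vc}
|\widehat\Pr(B)-\Pr(B)|\le C\eta\,p^{2/5}
\quad\text{whenever }\Pr(B)\le p\text{ and }T^{-8}\le p\le1 .
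\end{equation}
Here we used $T^{-8}=\eta^{4/3}$. The rest of the proof is deterministic.

Since $\|s\|_8\le2\kappa$, we have $\Pr(|s|>x)\le(2\kappa/x)^8$. Together with \eqref{eq:vc}, this gives the second bound in \eqref{eq:u2}.

Let $u$ be another unit vector and $t=\ip uz$. For $0<|x|,|y|\le T$, \eqref{eq:vc} gives
\[
\big|(\widehat\Pr-\Pr)(s/x>1,\ t/y>1)\big|\le C\eta\,(1+|x|+|y|)^{-16/5},
\]
and likewise when one of the two conditions and its variable are omitted. Every smooth $\psi$ satisfies
\[
\psi([s])=\psi(0)+\int_{-T}^T\psi'(x)\sign(x)\,\mathbf 1\{s/x>1\}\,dx .
\]
Apply this to $\psi(x)=x^j$ and to $\psi(y)=\cos(\lambda y)$ with $\lambda\ge0$, and multiply the two expansions. The function $(1+|x|)(1+|x|+|y|)^{-16/5}$ is integrable on $\R^2$ and on each axis. Therefore
\begin{equation}\label{eq:cos}
\big|(\widehat\E-\E)\big[[s]^j\cos(\lambda[t])\big]\big|\le C(1+\lambda)\eta .
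\end{equation}
Replacing $[t]$ by $t$ changes the left side by at most $2T^2(\widehat\Pr+\Pr)(|t|>T)\le C\eta$.

The weight is a mixture of such cosines. Let $\tau$ be standard exponential, let $\zeta\sim\cN(0,I)$ be independent of it, and put $g=\sqrt{2\tau}M^{1/2}\zeta$. Then
\[
\E_g\cos\ip gz=\E_\tau e^{-\tau z^\top Mz}=w_M(z),\qquad\E|g|^2=4a\le1 .
\]
Taking $\lambda=|g|$ and $u=g/|g|$, and averaging over $g$, we obtain
\begin{equation}\label{eq:full}
\big|(\widehat\E-\E)\big[w_M(z)[s]^j\big]\big|\le C\eta .
\end{equation}
Removing the clipping under $\E$ costs at most $\E[s^2\mathbf 1\{|s|>T\}]\le CT^{-6}=C\eta$.

It remains to account for the replaced points. By \eqref{eq:mild} and \eqref{eq:vc},
\begin{align*}
\widehat\E\big[d(1+[s]^2)\big]
&=\widehat\Pr(d=1)+\int_0^T2x\,\widehat\Pr(d=1,|s|>x)\,dx\\
&\le b+C\eta+C\int_0^\infty x\Big(\frac b{(1+x)^4}+\frac\eta{(1+x)^{16/5}}\Big)dx\le C(b+\eta).
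\end{align*}
This gives the first bound in \eqref{eq:u2}. Since $|w_M(z)[s]^j|\le1+[s]^2$, it also gives \eqref{eq:u1} when combined with \eqref{eq:full}.
\end{proof}

The third lemma shows that weighting preserves the signal.

\begin{lemma}\label{lem:model}
In a $\kappa$-regular problem, let $\theta,\theta^*\in\Theta$ with $r=|\theta-\theta^*|\le1$, let $M\in\cM$, and let $|v|=1$. Let $w^*,s^*$ be the values of $w_M(z),\ip vz$ at $z=V_{\theta^*}-\theta$, and let $w',s'$ be their values at $z=V_\theta-\theta$. Then
\[
\big|\E[w^*(s^*)^j]-\E[w'(s')^j]\big|\le Cr\quad(j=0,2),\qquad
\big|\E[w^*s^*]-\E[w's']-\ip v{\theta^*-\theta}\big|\le\frac r4 .
\]
\end{lemma}

\begin{proof}
Use the coupling in (R2), so that $\|s^*-s'\|_4\le\kappa r$, $\|s'\|_4\le\kappa$ and $\|s^*\|_4\le2\kappa$. For any random vector $Y$, diagonalizing $M$ and using Minkowski's inequality gives $\||M^{1/2}Y|\|_4\le\sqrt{2a}\,\sup_{|u|=1}\|\ip uY\|_4$. The function $x\mapsto1/(1+x^2)$ is $1$-Lipschitz, so
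\[
\|w^*-w'\|_4\le\sqrt{2a}\,\kappa r,\qquad\|1-w^*\|_4\le2\sqrt{2a}\,\kappa .
\]
The cases $j=0,2$ follow from H\"older's inequality and
$|w^*(s^*)^2-w'(s')^2|\le|s^*-s'||s^*+s'|+|w^*-w'|(s')^2$. For the last claim, write
\[
w^*s^*-w's'=(s^*-s')-(1-w^*)(s^*-s')+(w^*-w')s' .
\]
The first term has mean $\ip v{\theta^*-\theta}$. The other two contribute at most $3\sqrt{2a}\,\kappa^2r=r/4$.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Consider any $\kappa$-regular problem, and let $\beta\le c$ and $n\ge C\ell$. For every $\theta^*\in\Theta$ and every $Q\in\cQ(P_{\theta^*},\beta)$, the estimator above satisfies
\[
|\hat\theta-\theta^*|\le C\Big(\beta+\sqrt{\frac{D+\ell}n}\Big)
\]
with probability at least $1-e^{-\ell}$. It does not use $\beta$. The number of operations, samples from the model, evaluations of $F$ and projections is polynomial in $n$ and $D$.
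\end{theorem}

\begin{proof}
The running time follows from Lemma~\ref{lem:fw} and $1/\eta\le\sqrt n$. We prove the error bound with failure probability $4e^{-\ell}$; running the estimator with $\ell+2$ in place of $\ell$ gives the statement.

\emph{Coupling.} Let $R$ be the law of $V_{\theta^*}$ and $\widetilde R$ the law of $V_i$. By Theorem~\ref{thm:pair}, $R(A)-\widetilde R(A)\le4\beta\sqrt{R(A)}$ for all $A$. Couple each $V_i$ maximally with some $U_i\sim R$, independently over $i$, and let $d_i=\mathbf 1\{U_i\ne V_i\}$. If $S$ is the positive set of $R-\widetilde R$, then
\[
\Pr(d_i=1,\ U_i\in A)=(R-\widetilde R)(A\cap S)\le4\beta\sqrt{R(A)} .
\]
So Lemma~\ref{lem:uniform} applies with $b=4\beta$. Put $\gamma=\beta+\eta$.

\emph{Initialization.} For $\beta\le\alpha/8$ and $n\ge C\ell$, Chernoff's bound gives $\sum_id_i\le\alpha m$ with probability at least $1-e^{-\ell}$. The covariance of $R$ is at most $\kappa^2I$. For small $\alpha$, Proposition~\ref{prop:start} therefore bounds the initial error by $C\eta+\frac12$, outside another event of probability $e^{-\ell}$. This proves the theorem if $\eta>c_*$. Otherwise the initial error is at most $1$, and we also assume the event of Lemma~\ref{lem:uniform}.

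\emph{Simulation.} In each round, condition on the past and apply Lemma~\ref{lem:uniform} to the simulated sample. Use the current $\theta$ as its center, $d\equiv0$, and $\ell+J$ in place of $\ell$. The corresponding value of $\eta$ is at most $a\eta/D$. Since $w_M(z)s^2\le D/a$, \eqref{eq:u2} shows that removing the clipping costs at most $C\eta$. Thus, with probability at least $1-e^{-\ell}$, the simulated averages of $w_M(z)s^j$ for $j=0,1,2$ are within $C\eta$ of their expectations, for all $M$ and $v$ and in all rounds.

\emph{Second moments.} Consider a round that starts with $r=|\theta-\theta^*|\le1$. Let $M$ satisfy \eqref{eq:stat}, and let $G=G(M)$. For a unit vector $v$ write $w_i=w_M(V_i-\theta)$ and $s_i=\ip v{V_i-\theta}$, and define
\[
e(v)=\frac1m\sum_{d_i=1}w_is_i^2+\frac1m\sum_{d_i=0}w_i\big(s_i^2-[s_i]^2\big)\ge0 .
\]
By \eqref{eq:u1}, Lemma~\ref{lem:model} and the simulation bound, all with $j=2$,
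\begin{equation}\label{eq:excess}
|v^\top Gv-e(v)|\le C(\gamma+r).
\end{equation}
In particular $\Tr G\ge-CD(\gamma+r)$. Next, $w_M(z)z^\top Mz=1-w_M(z)$, so the same three facts with $j=0$ give
\[
\ip GM=-\Lambda[w_M]\le\frac1{m'}\sum_iw_M(V_i'-\theta)-\frac1m\sum_{d_i=0}w_i\le C(\gamma+r).
\]
Taking $M'=\frac aDI+avv^\top$ in \eqref{eq:stat} yields
\[
a\,v^\top Gv\le\ip GM+\eta-\frac aD\Tr G\le C(\gamma+r).
\]
Since $a$ depends only on $\kappa$, \eqref{eq:excess} now gives $e(v)\le C(\gamma+r)$ for every unit $v$.

\emph{Contraction.} Split the update in direction $v$ as
\[
\ip v{\Lambda[w_M(z)z]}=\frac1m\sum_{d_i=1}w_is_i+\frac1m\sum_{d_i=0}w_i(s_i-[s_i])+L,
\]
where $L$ is $\frac1m\sum_{d_i=0}w_i[s_i]$ minus the simulated average of $w_M(z)s$. By Cauchy--Schwarz, $w_i\le1$ and \eqref{eq:u2}, the first sum is at most $C\sqrt{\gamma\,e(v)}$ in absolute value. The second is at most $e(v)/T$, because $|s-[s]|\le(s^2-[s]^2)/T$. The three facts above with $j=1$ give $|L-\ip v{\theta^*-\theta}|\le r/4+C\gamma$. Maximizing over $v$,
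\[
\big|\theta+\Lambda[w_M(z)z]-\theta^*\big|
\le\frac r4+C\gamma+C\sqrt{\gamma(\gamma+r)}+C\eta^{1/6}(\gamma+r)\le\frac r2+C_1\gamma,
\]
for a constant $C_1=C_1(\kappa)$, provided $c_*$ is small. Projection onto $\Theta$ does not increase the distance to $\theta^*$. Choose $c$ and $c_*$ so that $C_1\gamma\le\frac12$. Then $r\le1$ holds in every round, and the final error is at most $2^{-J}+2C_1\gamma\le C\gamma$.
\end{proof}

\begin{remark}\label{rem:outliers}
The adversary may add outliers as well. Suppose the observed law is $\bar Q=(1-\beta)Q+\beta O$, with $Q\in\cQ(P_{\theta^*},\beta)$ and $O$ arbitrary. Then $\bar Q*\bar Q\ge(1-2\beta)Q*Q$, so \eqref{eq:pair2} holds for $\bar Q$ with $6\beta$ in place of $4\beta$. The proof of Theorem~\ref{thm:main} is unchanged.
\end{remark}

\section{Applications}

Theorem~\ref{thm:main} handles all noise distributions at once, so an application only has to supply a regular statistic. Section~\ref{sec:problems} does this for four problems. Section~\ref{sec:noise} evaluates the budget of two common types of noise on non-Gaussian data. Table~\ref{tab:summary} collects the results.

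\begin{table}[ht]
\centering
\caption{Results at constant confidence, up to constant factors. The hypotheses are stated in the lemmas. The first three rates are minimax in the Gaussian models of \cite{XBH}.}
\label{tab:summary}
\medskip
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Learning problem}&\textbf{Error in polynomial time}\\
\midrule
Mean estimation (Lemma~\ref{lem:mean})&$\beta\sqrt{\lambda_{\max}}+\sqrt{\Tr\Sigma/n}$\\
Binary classification (Lemma~\ref{lem:class})&$\beta\sqrt{\lambda_{\max}}+\sqrt{\Tr\Sigma/n}$\\
Procrustes analysis (Lemma~\ref{lem:proc})&$\min\{\sqrt k,\ (\epsilon/\sigma)(\beta+k/\sqrt n)\}$\\
Covariance estimation (Lemma~\ref{lem:cov})&$\beta+k/\sqrt n$\\
\midrule
\textbf{Noise distribution}&\textbf{Sufficient budget}\\
\midrule
Gaussian $\cN(u,\Gamma)$ (Lemma~\ref{lem:gauss})&$|u|+|\Gamma|$\\
Uniform on $[-h,h]^k$ (Lemma~\ref{lem:unif})&$h^2\sqrt k$\\
\bottomrule
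\end{tabular}
\end{table}

\subsection{Canonical learning problems}\label{sec:problems}

Throughout this subsection $\beta\le c$, and the learner can sample the clean error $\xi$ and, in Lemma~\ref{lem:proc}, the design $x$. We begin with a location family of arbitrary shape.

\begin{lemma}[Mean estimation]\label{lem:mean}
Let $X=\mu+\Sigma^{1/2}\xi\in\R^k$, where $\Sigma\succ0$ is known and has largest eigenvalue $\lambda_{\max}$. Assume $\E\xi=0$ and $\|\ip v\xi\|_8\le\kappa$ for all unit $v$. If $n\ge C(\ell+\log k)$, then a polynomial-time estimator of $\mu$ has error at most $C\rho_n$ with probability at least $1-e^{-\ell}$, where
\[
\rho_n=\beta\sqrt{\lambda_{\max}}+\sqrt{\frac{\Tr\Sigma+\lambda_{\max}\ell}n}.
\]
Suppose also that the laws of $\xi$ and $\xi+z$ are within Hellinger distance $\kappa|z|$ for all $z$, as holds for standard Gaussian $\xi$. Then $\Risk\ge c\rho_n$.
\end{lemma}

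\begin{proof}
For $\Sigma=I$ take $F(x)=x/2$. Then $V_\mu=\mu+(\xi_1+\xi_2)/2$ satisfies (R1) and (R2), and Theorem~\ref{thm:main} applies.

For general $\Sigma$, let $L=\lceil\log_2k\rceil$ and $t_j=2^{-j}\lambda_{\max}$. For $j<L$, let block $j$ be the span of the eigenvectors with eigenvalues in $(t_j/2,t_j]$. Let block $L$ be the span of the rest, and let $k_j$ be the dimension of block $j$. A linear image of noise-injected data is noise-injected with no larger budget. So we may apply the first case to each block, divided by $\sqrt{t_j}$, with $\ell+j+1$ in place of $\ell$. The total squared error is at most
\[
C\sum_{j=0}^Lt_j\Big(\beta^2+\frac{k_j+\ell+j+1}n\Big)\le C\rho_n^2 .
\]

For the lower bound, let $\mu_2-\mu_1=\Sigma^{1/2}z$ with $z$ along a top eigenvector. If $|z|=\beta/\kappa$, a deterministic shift turns $P_{\mu_1}$ into $P_{\mu_2}$ within the budget, and Lemma~\ref{lem:lecam} applies with $Q_1=Q_2$. If $|z|=\sqrt{\ell/(4n)}/\kappa$, it applies with no noise. These choices give the terms involving $\beta$ and $\ell$.

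For the trace term we use Assouad's argument. In the eigenbasis let $\mu=t\Sigma^{1/2}\omega$, with $t=1/(10\kappa\sqrt n)$ and $\omega$ uniform on $\{0,1\}^k$. Neighboring values of $\omega$ give samples within TV distance $0.1$. Round any estimator coordinatewise to $\hat\omega$, and let $Y=\sum_i\lambda_i\mathbf 1\{\hat\omega_i\ne\omega_i\}$, where $\lambda_i$ are the eigenvalues. Then $\E Y\ge0.45\Tr\Sigma$ and $Y\le\Tr\Sigma$, so $\Pr(Y\ge\Tr\Sigma/4)\ge1/5>e^{-\ell}$. The squared error is at least $t^2Y/4$.
\end{proof}

In classification we let the adversary see the label when choosing the noise.

\begin{lemma}[Binary classification]\label{lem:class}
Let $Y$ be a random sign and $X=Y\mu+\Sigma^{1/2}\xi$, with $\xi$ independent of $Y$. The adversary adds to $X$ a noise that is independent of $X$ given $Y$ and has law $N_Y$. The budget $\beta$ applies to the joint law of $(X,Y)$. Under the respective hypotheses of Lemma~\ref{lem:mean}, both of its conclusions hold.
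\end{lemma}

\begin{proof}
The joint TV distance is the average of the two conditional ones. So the class $Y=1$ is an instance of Lemma~\ref{lem:mean} with budget $2\beta$. It contains at least $n/4$ samples with probability at least $1-e^{-n/8}$, which gives the upper bound. The joint squared Hellinger distance is also an average over classes. The lower bounds therefore carry over, using the noise $Y\Sigma^{1/2}z$ for the term involving $\beta$.
\end{proof}

Next comes Procrustes analysis. The rate below holds from $n\asymp k$ samples onward, although there are about $k^2/2$ parameters. Its constants do not depend on the signal-to-noise ratio. A random vector $x$ is called $\kappa$-subgaussian if $\E\exp(\ip vx^2/\kappa^2)\le2$ for all unit $v$.

\begin{lemma}[Procrustes analysis]\label{lem:proc}
Let $y=Wx+\xi$, where $W$ is a $k\times k$ orthogonal matrix, $k\ge2$, and $x,\xi$ are independent and centered. Assume that $x/\sigma$ and $\xi/\epsilon$ are $\kappa$-subgaussian, and that $x/\sigma$ has independent coordinates of variance one. Noise is injected into the pair $(x,y)$. If $n\ge C(k+\ell)$, then an estimator running in time polynomial in $n$ and $\log(2+\sigma/\epsilon)$ has $|\widehat W-W|\le C\rho_n$ with probability at least $1-e^{-\ell}$, where
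\[
\rho_n=\min\Big\{\sqrt k,\ \frac\epsilon\sigma\Big(\beta+\sqrt{\frac{k^2+\ell}n}\Big)\Big\}.
\]
If $x\sim\cN(0,\sigma^2I)$ and $\xi\sim\cN(0,\epsilon^2I)$, then $\Risk\ge c\rho_n$.
\end{lemma}

\begin{proof}
Divide $x$ by $\sigma$, and $y$ and $\xi$ by $\epsilon$. The model becomes $y=Ax+\xi$ with $A=\sigma W/\epsilon$.

\emph{Localization.} We use the first $m=\lfloor n/2\rfloor$ samples to find $A_0$ with $\|A-A_0\|_{\op}\le C$, by covariate filtering in the spirit of \cite{PJL}. Couple these samples maximally with clean ones $(x_i^\circ,y_i^\circ)$, and let $K$ be the set of indices where they agree. Fix a small $\alpha=\alpha(\kappa)$ and put $\alpha'=C\alpha\log(1/\alpha)\ge\alpha$. By Chernoff's bound, Proposition~\ref{prop:subg}(b) and a union bound over subsets, with probability at least $1-e^{-\ell}/2$ the set $K$ has at least $(1-\alpha)m$ elements and
\[
\Big\|\frac1m\sum_ix_i^\circ x_i^{\circ\top}-I\Big\|_{\op}\le\alpha,\qquad
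\frac1m\sum_i\xi_i\xi_i^\top\preceq CI,\qquad
\frac1m\sum_{i\in S}x_i^\circ x_i^{\circ\top}\preceq\alpha'I
\]
for every set $S$ of at most $\lceil2\alpha m\rceil$ indices.

Suppose we know that $\|A-A_0\|_{\op}\le\rho$, where $\rho\ge1$. Let $r_i=y_i-A_0x_i$. By semidefinite programming, find $\omega\in[0,1]^m$ with
\[
\sum_i\omega_i\ge(1-\alpha)m,\qquad
\frac1m\sum_i\omega_ix_ix_i^\top\preceq(1+2\alpha)I,\qquad
\frac1m\sum_i\omega_ir_ir_i^\top\preceq C_1\rho^2I .
\]
For a large constant $C_1$ independent of $\alpha$, the indicator of $K$ is feasible, with slack in both matrix constraints. Let $S_K$ and $S_{K^c}$ be the parts of $\frac1m\sum_i\omega_ix_ix_i^\top$ over $K$ and its complement. The vector $(1-\omega_i\mathbf 1\{i\in K\})_i$ is a convex combination of indicators of sets of size at most $\lceil2\alpha m\rceil$. Hence $\|S_K-I\|_{\op}\le2\alpha'$, and so $S_{K^c}\preceq4\alpha'I$.

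Put $A_1=A_0+\frac1m\sum_i\omega_ir_ix_i^\top$. Then
\[
A_1-A=(A-A_0)(S_K-I)+\frac1m\sum_{i\in K}\omega_i\xi_ix_i^\top+\frac1m\sum_{i\notin K}\omega_ir_ix_i^\top .
\]
By Cauchy--Schwarz, for small $\alpha$ and a constant $C_2\ge1$,
\[
\|A_1-A\|_{\op}\le2\alpha'\rho+C_2+2\rho\sqrt{C_1\alpha'}\le\rho/4+C_2 .
\]
The bound $\rho$ can thus be halved as long as $\rho\ge4C_2$, always on the same event. We start from $A_0=0$ and $\rho=\max\{1,\sigma/\epsilon\}$.

\emph{Refinement.} On the remaining samples, estimate $\Delta=A-A_0$ over $\Theta=\{\|\Delta\|_{\op}\le4C_2\}$, using $F(x,y)=(y-A_0x)x^\top/2$. With $\bar x=(x_1+x_2)/\sqrt2$ and $\bar\xi=(\xi_1+\xi_2)/\sqrt2$, we have $V_\Delta=(\Delta\bar x+\bar\xi)\bar x^\top$. For a matrix $B$ with $|B|=1$,
\begin{align*}
\ip B{V_\Delta-\Delta}&=\big(\bar x^\top B^\top\Delta\bar x-\Tr(B^\top\Delta)\big)+\bar\xi^\top B\bar x,\\
\ip B{V_\Delta-V_{\Delta'}}&=\bar x^\top B^\top(\Delta-\Delta')\bar x .
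\end{align*}
Conditioning on $\bar x$ gives $\|\bar\xi^\top B\bar x\|_8\le C\||B\bar x|\|_8$. Proposition~\ref{prop:subg}(a) then bounds the $L^8$ norms of the two lines by $C$ and $C|\Delta-\Delta'|$. So Theorem~\ref{thm:main} applies with $D=k^2$. Undo the scaling and project onto the orthogonal group. This at most doubles the error and leaves it at most $2\sqrt k$.

\emph{Lower bound.} In the Gaussian model, $\KL(P_{W_1}\|P_{W_2})=\sigma^2|W_1-W_2|^2/(2\epsilon^2)$. Rotations realize every distance $|W_1-W_2|\in[0,\sqrt k]$. Lemma~\ref{lem:lecam} with no noise therefore gives the term involving $\ell$.

For the term involving $\beta$, let $B=\sigma(W_2-W_1)/\epsilon$ with $|B|=\min\{\beta/2,\sigma\sqrt k/\epsilon\}$. In the original units, use the coordinates $(x/\sigma,(y-W_1x)/\epsilon)$. The two laws are $\cN(0,I)$ and $\cN(0,I+E)$, where
\[
E=\begin{pmatrix}0&B^\top\\B&BB^\top\end{pmatrix},\qquad|E|\le\sqrt3\,|B| .
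\]
Split $E=E_+-E_-$ into positive and negative parts. Adding the noise $\cN(0,E_+)$ to the first law and $\cN(0,E_-)$ to the second produces the same law $Q=\cN(0,I+E_+)$. Since $\KL(Q\|P_{W_1})\le|E|^2/4$, Pinsker's inequality gives $\TV(Q,P_{W_1})\le|B|$ and $\TV(Q,P_{W_2})\le\frac32|B|$. Both are at most $\beta$, so Lemma~\ref{lem:lecam} applies.

For the term involving $k^2$, let $r=\lfloor k/2\rfloor$. We may assume $r\ge9$, since otherwise the term involving $\ell$ dominates up to a constant. By Proposition~\ref{prop:subg}(b), at least half of the $r\times r$ sign matrices $S$ have $\|S\|_{\op}\le C_3\sqrt r$. A greedy packing gives at least $e^{r^2/8}/2$ of them that pairwise differ in at least $r^2/4$ entries. For $t\le1$ and $B=tS/(C_3\sqrt r)$, the matrix
\[
W_S=\begin{pmatrix}(I-BB^\top)^{1/2}&B\\-B^\top&(I-B^\top B)^{1/2}\end{pmatrix},
\]
padded with a diagonal $1$ if $k$ is odd, is orthogonal. These matrices are $t\sqrt r/C_3$-separated, and $|W_S-I|^2\le4t^2r/C_3^2$. For $t=\min\{1,c(\epsilon/\sigma)\sqrt{r/n}\}$ we get $n\KL(P_{W_S}\|P_I)\le r^2/32$. By Fano's inequality \cite{Tsy}, any test misidentifies a uniformly chosen $S$ with probability at least
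\[
1-\frac{r^2/32+\log2}{r^2/8-\log2}\ge\frac12 .
\]
Hence $\Risk\ge c\min\{\sqrt k,\epsilon k/(\sigma\sqrt n)\}$.
\end{proof}

At constant confidence, and below the trivial bound $k$, the optimal squared error is thus of order $(\epsilon^2/\sigma^2)(\beta^2+k^2/n)$. The lower bound in \cite{XBH} is of order $\epsilon^2/(\sigma^2n)$. Our last problem is not a linear model.

\begin{lemma}[Covariance estimation]\label{lem:cov}
Let $X=\Sigma^{1/2}\xi\in\R^k$, where $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\xi$ is $\kappa$-subgaussian with independent centered coordinates of variance one. If $n\ge C\ell$, a polynomial-time estimator has $|\widehat\Sigma-\Sigma|\le C(\beta+\sqrt{(k^2+\ell)/n})$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
Take $F(x)=xx^\top/2$ and $\bar\xi=(\xi_1+\xi_2)/\sqrt2$. For $|B|=1$, the variable $\ip B{V_\Sigma}$ is a quadratic form in $\bar\xi$ with matrix $\Sigma^{1/2}B\Sigma^{1/2}$. This matrix has trace $\ip B\Sigma$ and norm at most $\kappa$. It is $C$-Lipschitz in $\Sigma$, because $|\Sigma^{1/2}-\Sigma'^{1/2}|\le\frac12\sqrt\kappa\,|\Sigma-\Sigma'|$. Proposition~\ref{prop:subg}(a) gives (R1) and (R2).
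\end{proof}

\subsection{Types of adversarial noise}\label{sec:noise}

The closing question of \cite{XBH} concerns Gaussian noise on non-Gaussian data. The following elementary bounds give its budget, and that of uniform noise, for smooth product distributions. Let $P$ have density $p(x)=\prod_{i=1}^kf(x_i)$. Assume that $f>0$ is bounded, has two bounded continuous derivatives, and satisfies $\int f'^2/f\le\kappa^2$ and $\int f''^2/f\le\kappa^2$.

\begin{lemma}[Gaussian noise]\label{lem:gauss}
If $Q=P*\cN(u,\Gamma)$, then $\TV(P^n,Q^n)\le C\sqrt n\,(|u|+|\Gamma|)$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $p_t=p*\cN(tu,t\Gamma)$ and $g=-\ip u{\nabla p}+\frac12\ip\Gamma{\nabla^2p}$. Then $\partial_tp_t=g*\cN(tu,t\Gamma)$, and Cauchy--Schwarz gives $\int(\partial_tp_t)^2/p_t\le\int g^2/p$. Integrating $\partial_t\sqrt{p_t}$ over $[0,1]$ yields $\Hel(P,Q)\le\frac12(\int g^2/p)^{1/2}$. With the centered variables $a_i=f'(x_i)/f(x_i)$ and $b_i=f''(x_i)/f(x_i)$,
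\[
\frac gp=-\sum_iu_ia_i+\frac12\sum_i\Gamma_{ii}b_i+\sum_{i<j}\Gamma_{ij}a_ia_j .
\]
The terms within each sum are orthogonal under $P$, so $\Hel(P,Q)\le C(|u|+|\Gamma|)$.
\end{proof}

\begin{lemma}[Uniform noise]\label{lem:unif}
If $Q=P*N$ with $N$ uniform on $[-h,h]^k$, then $\TV(P^n,Q^n)\le\kappa h^2\sqrt{nk/12}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $\phi$ be the uniform density on $[-h,h]$. Taylor's formula gives $f*\phi-f=\frac{h^2}6f''*\psi$, where $\psi(y)=3(h-|y|)_+^2/(2h^3)$ is a probability density and $\psi\le3\phi$. By Cauchy--Schwarz, $(f''*\psi)^2\le3\big((f''^2/f)*\psi\big)(f*\phi)$. Hence
\[
\Hel^2(f,f*\phi)\le\int\frac{(f*\phi-f)^2}{f*\phi}\le\frac{\kappa^2h^4}{12}.
\]
The squared Hellinger distance is subadditive over the $nk$ coordinates.
\end{proof}

\section{Discussion}

Lemma~\ref{lem:gauss} shows that a small budget permits large perturbations. With $\Gamma=c\beta I/\sqrt k$, every sample moves by a distance of order $\sqrt\beta\,k^{1/4}$. For a Gaussian mean, noise injection is in fact as harmful statistically as an arbitrary attack of the same budget, up to a constant factor. The two differ computationally, as the following case of Lemma~\ref{lem:mean} shows.

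\begin{corollary}
Let $0<\beta\le c$. Given $O(k/\beta^2)$ samples from any $Q\in\cQ(\cN(\mu,I_k),\beta)$, one can estimate $\mu$ to error $O(\beta)$ with probability at least $0.95$, in time polynomial in $k$ and $1/\beta$. The error and the sample size are optimal up to constants.
\end{corollary}

Over the full TV ball, no statistical query algorithm with polynomially many queries of inverse polynomial precision attains this error \cite{DKS}. Every law in that ball can be produced by additive noise that depends on the data point. So independence is the assumption that separates the two settings.

The learner's access to the shape of the clean law is also needed, and moment bounds cannot replace it. Let $P=\cN(0,1)$ and $N=(1-\beta)\delta_0+\beta\delta_t$ with $t=\beta^{-1/8}$. Then $P*N$ lies in $\cQ(P,\beta)$ and has a bounded eighth moment, so it could itself be the clean law. Its mean differs from that of $P$ by $\beta^{7/8}$.

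\section{Concluding Remarks}

Independent additive noise with budget $\beta$ can remove only $O(\beta\sqrt p)$ from an event of probability $p$ for the sum of two observations. This holds for every data distribution. It is enough to make the error $O(\beta+\sqrt{D/n})$ attainable in polynomial time in every regular problem, and it yields the minimax rates of the three problems in \cite{XBH}.

Our guarantees require $\beta$ to be below a constant depending on $\kappa$, and we have not optimized the running time or the number of moments in (R1). It would be interesting to know whether near-linear time is possible, and whether a finite covariance suffices for location families.

\appendix
\section{Propositions}

This appendix states the published results used in the proofs.

\begin{proposition}[\cite{LLS}]\label{prop:vc}
There is an absolute constant $C_0$ with the following property. Consider a class of events of VC dimension at most $d$, where $d\ge1$, and let $p,\delta\in(0,\frac12]$ and $\varepsilon\in(0,1)$. If
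\[
m\ge\frac{C_0}{\varepsilon^2p}\Big(d\log\frac1p+\log\frac1\delta\Big),
\]
then, with probability at least $1-\delta$, the empirical measure of $m$ independent samples satisfies $|\widehat\Pr(B)-\Pr(B)|\le\varepsilon\max\{\Pr(B),p\}$ for all $B$ in the class.
\end{proposition}

\begin{proposition}[\cite{DKP20,DeL}]\label{prop:start}
There are absolute constants $c_0,C_0$ and a polynomial-time algorithm with the following property. It is given $\alpha\in[\ell/m,c_0]$ and $m$ points. The points arise from independent samples of a law with mean $\mu$ and covariance $\Sigma$ by replacing at most $\alpha m$ of them arbitrarily. With probability at least $1-e^{-\ell}$, its output satisfies
\[
|\hat\mu-\mu|\le C_0\Big(\sqrt{\Tr\Sigma/m}+\sqrt{\alpha\|\Sigma\|_{\op}}\Big).
\]
\end{proposition}

\begin{proposition}[{\cite[Chapters 4 and 6]{Ver}}]\label{prop:subg}
Let $x\in\R^k$ be centered and $\kappa$-subgaussian.
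\begin{itemize}
\item[(a)] If the coordinates of $x$ are independent with variance one, then $\|x^\top Bx-\Tr B\|_8\le C|B|$ for every matrix $B$.
\item[(b)] If $x_1,\dots,x_m$ are independent copies of $x$ and $t\ge0$, then with probability at least $1-2e^{-t}$,
\[
\Big\|\sum_{i=1}^m\big(x_ix_i^\top-\E xx^\top\big)\Big\|_{\op}\le C\big(\sqrt{m(k+t)}+k+t\big).
\]
\end{itemize}
\end{proposition}

\end{document}
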